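# Metric Subregularity for Linear Complementarity Problems in Lebesgue Spaces: Converses of Robinson's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** By Robinson's theorem, every finite dimensional linear complementarity problem has a local error bound. We ask when this survives infinitely many sign constraints. Let $M$ be a bounded operator on a separable $L^p$ space, $1<p<\infty$, and let $G(x)=Mx^+-x^-$ be the normal mapping of the problem. Suppose that the measure has no atoms, and that either $G$ has nonmeager range or the solution sets are locally star-shaped. We prove that $G$ is metrically subregular at every point with a common constant if and only if it is a bi-Lipschitz homeomorphism. If $M$ is a compact perturbation of the identity, neither the side condition nor the common constant is needed. In $\ell^p$ we characterize the operators for which $G$ is everywhere metrically subregular and the solution sets are locally star-shaped. For problems with convex solution sets, this happens exactly when $G$ is, up to a bi-Lipschitz change of its range, a piecewise linear mapping with finitely many pieces and the L-closed range property of Zheng, Sun and Tang.

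**Keywords:** Metric subregularity, error bound, linear complementarity problem, piecewise linear mapping, Lebesgue space.

**2020 Mathematics Subject Classification:** 49J53, 90C33, 90C31, 46E30.

## 1. Introduction

Error bounds for piecewise linear systems in finite dimensions require no constraint qualification, and they hold whether or not solutions are unique. This explains their role in the convergence analysis of methods for quadratic programs and complementarity problems (cf. [3, 7]). It is natural to ask how much of this theory remains in sequence and function spaces.

A mapping $G$ between Banach spaces is *metrically subregular* at $\bar x$ if there are $\kappa,\delta>0$ such that
$$d\big(x,G^{-1}(G(\bar x))\big)\le \kappa\|G(x)-G(\bar x)\|\quad\forall x\in B(\bar x,\delta).\tag{1}$$
We say that $G$ has the *Robinson property with constant $\kappa$* if (1) holds at every $\bar x$ with this $\kappa$; the radius $\delta$ may depend on $\bar x$. Robinson [10] proved that all piecewise linear mappings between finite dimensional spaces have this property. Zheng and Ng [13] studied piecewise linear multifunctions in infinite dimensions, and Tuan, Lim and Yen [12] obtained local error bounds for affine variational inequalities on Hilbert spaces.

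Zheng, Sun and Tang [14] settled the case of mappings that are affine on each of finitely many convex polyhedra. By a result of Zheng and Yang [15], such a mapping is the sum of a linear operator on a subspace of finite codimension and a finite dimensional piecewise linear mapping. It is shown in [14] that the mapping is metrically subregular everywhere if and only if this operator has closed range. That condition is called the *L-closed range property*.

The linear complementarity problem in $X=L^p$ or $\ell^p$,
$$z\ge0,\qquad Mz+q\ge0,\qquad z\,(Mz+q)=0,\tag{2}$$
has infinitely many inequalities and falls outside these results. Here $M\in\mathcal L(X)$ is fixed and $q\in X$ varies. The solutions of (2) are the positive parts of the solutions of $G(x)=-q$, where
$$G(x):=Mx^+-x^-\tag{3}$$
is the normal mapping (cf. [11]). It is linear on each orthant, but there are infinitely many orthants. Metric subregularity of $G$ is equivalent to the usual local error bound for (2) in terms of $\|\min\{z,Mz+q\}\|$.

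We say that the solution sets of (2) are *locally star-shaped* if, for every $q$, each solution is joined to all sufficiently close solutions by segments of solutions. This is automatic in finite dimensions. It also holds when solutions are isolated, and when the solution sets are convex, as they are for monotone $M$ on $L^2$ or $\ell^2$.

Let $1<p<\infty$ and let $X$ be separable. For a measure without atoms and an arbitrary bounded $M$, we prove that the following properties are equivalent (Theorem 3.2):

(i) $G$ has the Robinson property with constant $\kappa$, and (2) is solvable for a nonmeager set of $q$.

(ii) $G$ has the Robinson property with constant $\kappa$, and the solution sets are locally star-shaped.

(iii) $G$ is bijective and $G^{-1}$ is globally Lipschitz with constant $\kappa$.

Thus, under either side condition, an estimate that holds for every matrix forces existence and uniqueness for all data in function space. If $M$ is a compact perturbation of multiplication by a function with a positive lower bound, then subregularity at each point is already equivalent to $G$ being a bi-Lipschitz homeomorphism (Theorem 3.4). This is the typical structure in regularized optimal control.

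In $\ell^p$ we prove that $G$ is everywhere subregular with locally star-shaped solution sets if and only if a tail of $M$ has a uniform P-property and the kernels of the linear pieces of $G$ consist of finitely supported sequences (Theorem 3.5). For such solution sets, Hölder or even logarithmic error bounds at all points imply the Robinson property. When the solution sets are convex, the criterion says that $G$ is one of the subregular mappings of [14], up to a bi-Lipschitz change of its range. For these problems the sufficient condition supplied by [14] is therefore also necessary.

Some side condition is unavoidable in general, as $M=-I$ shows (Remark 3.3). For problems in $\ell^p$ with nonmeager range whose solution sets are not locally star-shaped, we obtain only a necessary condition (Proposition 3.1(b)).

The closest finite dimensional uniqueness results are those of Dontchev and Rockafellar [5] and of Murthy, Parthasarathy and Sabatini [9]. They start from two-sided Lipschitz behavior of the solution mapping, which is much stronger than (1). Lemma 2.6 gives the dimension-free version of their implication that we need. Limiting normal cones to pointwise constraints in Lebesgue spaces are known to be large (Mehlitz and Wachsmuth [8]), and we do not use them. Our main argument first obtains a P-property on sets of small measure from Baire's theorem, and then extends it using the connectedness of the measure algebra.

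## 2. Preliminaries

Throughout, $1<p<\infty$, $(\Omega,\Sigma,\mu)$ is a probability space, and the real space $X=L^p(\mu)$ is separable, with dual $L^{p'}(\mu)$. A change of density reduces any $\sigma$-finite measure to this case and preserves norms, order and supports. In particular, we identify $\ell^p$ with $L^p(\mathbb N,\mu)$, where $\mu(\{n\})=2^{-n}$.

Pointwise relations are meant almost everywhere. We give $\Sigma$, modulo null sets, the metric $\mu(\alpha\triangle\beta)$. If $\mu$ has no atoms, every set is joined to $\emptyset$ by a continuous path of its subsets, so $\Sigma$ is connected.

Fix $M\in\mathcal L(X)$, let $G$ be given by (3), and put $\lambda:=\|M-I\|$. Then $G(x)=x+(M-I)x^+$. The mutually inverse Lipschitz mappings $x\mapsto x^+$ and $z\mapsto z-Mz-q$ identify $G^{-1}(-q)$ with the solution set of (2). Moreover,
$$G(z-Mz-q)+q=(I-M)\min\{z,Mz+q\},\qquad |\min\{x^+,Mx^++q\}|\le|G(x)+q|.$$
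These relations give the equivalence of error bounds mentioned in the introduction.

If $G(x)=G(\bar x)$, the segment from $x^+$ to $\bar x^+$ consists of solutions exactly when $x^+\bar x^-=\bar x^+x^-=0$. Hence the solution sets are locally star-shaped if and only if for each $\bar x$ there is $\delta>0$ such that
$$x\in B(\bar x,\delta),\ G(x)=G(\bar x)\ \Longrightarrow\ x\bar x\ge0.\tag{4}$$
They are convex if and only if (4) always holds with $\delta=\infty$.

A *gauge* is a continuous increasing function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$. We call $G$ *$\varphi$-subregular* at $\bar x$ if (1) holds for some $\kappa,\delta$ with right-hand side $\kappa\varphi(\|G(x)-G(\bar x)\|)$.

The letter $\theta$ always denotes a measurable function with values in $[0,1]$. Following the finite dimensional approach of Chen and Xiang [2], put
$$L_\theta h:=h+(M-I)(\theta h),\qquad L_\alpha:=L_{\chi_\alpha}\quad(\alpha\in\Sigma).$$
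The operators $L_\alpha$ are the linear pieces of $G$. With $0/0:=0$,
$$G(x)-G(x')=L_\theta(x-x'),\qquad \theta=\frac{x^+-x'^+}{x-x'}.\tag{5}$$
Conversely, for given $\theta$ and $h$, the functions
$$x:=\theta h^+-(1-\theta)h^-,\qquad x':=\theta h^--(1-\theta)h^+\tag{6}$$
satisfy $x-x'=h$, $x^+-x'^+=\theta h$ and $xx'=-\theta(1-\theta)h^2$.

By dominated convergence, $G$ has the directional derivative $G'(x;h)=L_\gamma h$, where $\gamma=\{x>0\}\cup\{x=0,\ h>0\}$.

The first two lemmas are known; see [10] and [6] for the first, and [1, Section 5.2] for the second.

**Lemma 2.1.** *A continuous piecewise linear mapping between finite dimensional spaces has the Robinson property. If it is linear on each of finitely many polyhedral cones covering its domain, there is $C$ such that every value $y$ has a preimage of norm at most $C\|y\|$.*

**Lemma 2.2.** *Let $(f_k)$ be bounded in $L^r(\mu)$, $1\le r<\infty$, and let $\mu(E_k)\to0$. After passing to a subsequence, there are sets $F_k\supset E_k$ with $\mu(F_k)\to0$ such that*
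$$\sup_k\|\chi_{E\setminus F_k}f_k\|_r\to0\quad\text{as }\mu(E)\to0.$$

For $\alpha\in\Sigma$ define
$$m(\alpha):=\inf\{\|L_\theta h\|:\ \|h\|=1,\ \theta\le\chi_\alpha\},\qquad G_\alpha(x):=x+(M-I)(\chi_\alpha x^+).$$
For a finite set of atoms, $m(\alpha)>0$ says that the corresponding principal submatrix is a P-matrix (cf. [2]). Note that $G_\Omega=G$.

**Lemma 2.3.** *One has $m(\alpha)>0$ if and only if $G_\alpha$ is a bi-Lipschitz homeomorphism of $X$. In this case every $L_\gamma$ with $\gamma\subset\alpha$ is invertible, and*
$$\frac1{m(\alpha)}=\operatorname{Lip}(G_\alpha^{-1})=\sup_{\gamma\subset\alpha}\|L_\gamma^{-1}\|.$$

**Proof.** By (5) and (6), $m(\alpha)$ is the largest $c$ such that $\|G_\alpha(x)-G_\alpha(x')\|\ge c\|x-x'\|$ for all $x,x'$. Suppose that $m(\alpha)>0$. The mappings $G^s:=I+s(G_\alpha-I)$, $0\le s\le1$, satisfy the same inequality. If $G^s$ is onto and $\lambda|s-s'|<m(\alpha)$, then $G^{s'}$ is onto by the contraction principle. Hence $G_\alpha$ is onto. The same argument applies to $L_\gamma$, and $\|L_\gamma^{-1}\|\le1/m(\alpha)$.

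For $y,y'\in X$, the curve $x(t):=G_\alpha^{-1}(y+t(y'-y))$ is Lipschitz. Since $X$ is reflexive, it is the integral of its derivative. At each point of differentiability, $L_\gamma\dot x(t)=y'-y$ for some $\gamma\subset\alpha$. Integration gives $\operatorname{Lip}(G_\alpha^{-1})\le\sup_{\gamma\subset\alpha}\|L_\gamma^{-1}\|$. □

The next lemma is the counterpart of the necessity of closed range in [14].

**Lemma 2.4.** *If $G$ has the Robinson property with constant $\kappa$, then $d(h,\ker L_\gamma)\le\kappa\|L_\gamma h\|$ for all $\gamma\in\Sigma$ and $h\in X$.*

**Proof.** Let $\bar x:=2\chi_\gamma-1$. Since $G(\bar x+th)=G(\bar x)+tL_\gamma h+o(t)$, there are $h_t$ with
$$G(\bar x+th_t)=G(\bar x),\qquad\limsup_{t\downarrow0}\|h_t-h\|\le\kappa\|L_\gamma h\|.$$
The functions $t^{-1}((\bar x+th_t)^+-\bar x^+)-\chi_\gamma h_t$ are bounded in $X$ and are supported on sets whose measures tend to $0$. They therefore tend weakly to $0$. Hence a weak cluster point of $(h_t)$ lies in $\ker L_\gamma$, and its distance from $h$ is at most $\kappa\|L_\gamma h\|$. □

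A *pattern* is a measurable function $\tau:\Omega\to\{-1,0,1\}$. For $u\in L^{p'}$ put
$$g_\tau(u):=\begin{cases}|M^*u|&\text{on }\{\tau=1\},\\ |u|&\text{on }\{\tau=-1\},\\ \max\{M^*u,-u,0\}&\text{on }\{\tau=0\},\end{cases}\qquad \sigma(\tau):=\inf_{\|u\|=1}\|g_\tau(u)\|.$$
From $\langle u,G(x)\rangle=\int(M^*u)x^+-ux^-\,d\mu$ we get
$$\sup_{\|h\|\le1}\langle u,G'(x;h)\rangle=\|g_{\operatorname{sgn}x}(u)\|.\tag{7}$$

**Lemma 2.5.** *Let $U\subset X$ be nonempty and open.*

(a) *If $\sigma(\operatorname{sgn}x)\ge c>0$ for all $x\in U$, then $G(U)$ is open.*

(b) *If $G$ is metrically subregular at every point and $G(U)$ is nonmeager, there are $\kappa>0$ and a nonempty open $W\subset U$ such that $\sigma(\operatorname{sgn}x)\ge1/\kappa$ on $W$. If $G$ has the Robinson property, $\kappa$ can be taken to be its constant.*

**Proof.** (a) Let $B(x_0,r)\subset U$ and $\|y-G(x_0)\|<cr/2$. Ekeland's principle gives $x\in B(x_0,r)$ minimizing $\|y-G(\cdot)\|+\frac c2\|\cdot-x\|$. If $G(x)\ne y$, let $u$ be the derivative of the norm at $y-G(x)$. Then $\|u\|=1$ and $\langle u,G'(x;h)\rangle\le\frac c2\|h\|$ for all $h$, contrary to (7). Hence $G(x)=y$.

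(b) For a ball $B\subset U$ from a countable base and $\kappa\in\mathbb N$, let $A(B,\kappa)$ be the set of $\bar x\in B$ for which the inequality in (1) holds for all $x\in B$. Under the Robinson property, use only its constant $\kappa$. These countably many sets cover $U$. So some $G(A(B,\kappa))$ is dense in a nonempty open set $V$, and $W:=B\cap G^{-1}(V)$ is nonempty and open.

Let $x\in W$ and $\|y\|=1$. Approximating $G(x)+ty$ by points of $G(A(B,\kappa))$, we find $x_t=x+th_t$ with
$$G(x_t)=G(x)+ty+o(t),\qquad\limsup_{t\downarrow0}\|h_t\|\le\kappa.$$
For every $u$,
$$t^{-1}\langle u,G(x_t)-G(x)\rangle\le\int g_{\operatorname{sgn}x}(u)|h_t|\,d\mu+\int_{\{xx_t<0\}}(|u|+|M^*u|)|h_t|\,d\mu.$$
Since $\mu\{xx_t<0\}\to0$, the last integral tends to $0$ by Hölder's inequality. Thus $\langle u,y\rangle\le\kappa\|g_{\operatorname{sgn}x}(u)\|$. Take the supremum over $y$. □

The following lemma converts this openness estimate into an injectivity estimate. Its proof is a continuous-time form of the support reduction used for semimonotone matrices (cf. [3]). A growth estimate replaces induction on the dimension.

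**Lemma 2.6.** *Suppose that $\sigma(\tau)\ge c>0$ for every pattern $\tau$ equal to $-1$ outside $\alpha$. Put $C:=2+\lambda/c$ and $\nu:=e^{2C}$. Then $m(\alpha)\ge e^{-2\nu}$.*

**Proof.** For $\xi=(z,w)\in X^2$ write $\|\xi\|:=\||z|+|w|\|$ and $R\xi:=Mz-w$.

*Step 1.* Let $\tau=-1$ outside $\alpha$, and let $0\le f\in X$ vanish outside $\{\tau=0\}$. We find $\zeta=(\zeta_1,\zeta_2)$ with $R\zeta=0$, $\|\zeta\|\le C\|f\|$ and
$$\zeta_1=0\ \text{ on }\{\tau=-1\},\qquad\zeta_2=0\ \text{ on }\{\tau=1\},\qquad\zeta_1,\zeta_2\ge f\ \text{ on }\{\tau=0\}.\tag{8}$$
Let $D$ be the set of pairs of norm at most $1$ that satisfy (8) with $0$ in place of $f$. Then $R(D)$ is convex and weakly compact, and it contains $G'(\tau;h)$ whenever $\|h\|\le1$. By (7) and separation, it contains the closed ball of radius $c$ about $0$. Hence $R\xi=f-Mf$ for some $\xi\in(\lambda\|f\|/c)D$. Take $\zeta:=\xi+(f,f)$.

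*Step 2.* Let $\xi_0=(z_0,w_0)$ have norm $1$, and put $f_0:=|z_0|+|w_0|$. For $0\le t\le1$, define at each point of $\alpha$ the following sets of pairs $(a,b)\in\mathbb R^2$:
$$Z^1_t:=\{a=0\}\cup\{0\le a\le(1-t)f_0,\ b\le-tf_0\},$$
$$Z^2_t:=Z^1_t\cup\{a\le0,\ b=0\}\cup\{0\le b\le(1-t)f_0,\ a\le-tf_0\}.$$
Outside $\alpha$, let both sets be $\{a=0\}$. Fix $i\in\{1,2\}$ and $\eta>0$, and suppose that $\xi_0\in Z_0^i$ pointwise. We claim that there is $\xi_1\in Z^i_1$ with
$$\|\xi_1\|=1,\qquad\|R\xi_1\|\le e^\nu(\|R\xi_0\|+\eta).\tag{9}$$

The set
$$S:=\{(t,\xi)\in[0,1]\times X^2:\ \xi\in Z_t^i,\ \|\xi\|\ge e^{-\nu t},\ \|R\xi\|\le\|R\xi_0\|+\eta t\}$$
is closed and contains $(0,\xi_0)$. By Ekeland's principle there is $(t,\xi)\in S$ such that
$$(C+3)(t'-t)\le|t'-t|+\|\xi'-\xi\|\quad\forall(t',\xi')\in S.\tag{10}$$
Since $Z_1^i$ is a cone, (9) follows by normalization once we show that $t=1$.

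Suppose that $t<1$, and write $\xi=(z,w)$ and $n:=\|\xi\|$. Let $\tau=-1$ where $z=0$, let $\tau=1$ where $z<0=w$, and let $\tau=0$ elsewhere. At each point of $\{\tau=0\}$,
$$\text{either}\quad 0<z\le(1-t)f_0,\ \ w\le-tf_0,\qquad\text{or}\quad z<0<w\le(1-t)f_0,\ \ z\le-tf_0.$$
Thus $f:=\chi_{\{\tau=0\}}f_0$ satisfies $\|f\|\le1$ and $t\|f\|\le n$, whence $(n+t)\|f\|\le2n$. Also
$$n+t\ge e^{-\nu t}+t\ge\frac{1+\log\nu}{\nu}=\frac{1+2C}{\nu}.$$
The pair $\zeta$ from Step 1 therefore satisfies $\|\zeta\|\le C$ and $\|\zeta\|<\nu n$.

For $0<\varepsilon<1-t$, obtain $\xi^\varepsilon$ from $\xi-\varepsilon\zeta$ by two truncations. Replace the first component by $0$ wherever its sign is opposite to that of $z$. On $\{z<0<w\}$, replace the second component by its positive part. By (8) and the alternatives above, $\xi^\varepsilon\in Z^i_{t+\varepsilon}$.

The truncations change each component by at most $\varepsilon(|\zeta_1|+|\zeta_2|)$, and at each point they are inactive for small $\varepsilon$. Hence $\xi^\varepsilon=\xi-\varepsilon\zeta+o(\varepsilon)$ in $X^2$. For small $\varepsilon$ it follows that
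$$\|\xi^\varepsilon\|\ge ne^{-\nu\varepsilon},\qquad\|R\xi^\varepsilon\|\le\|R\xi\|+\eta\varepsilon,\qquad\|\xi^\varepsilon-\xi\|\le(C+1)\varepsilon.$$
So $(t+\varepsilon,\xi^\varepsilon)\in S$, which contradicts (10). This proves (9).

*Step 3.* Let $\|h\|=1$ and $\theta\le\chi_\alpha$. The pair $\xi_0:=(\theta h,-(1-\theta)h)$ has norm $1$, lies in $Z_0^2$, and satisfies $R\xi_0=L_\theta h$. Step 2 with $i=2$ gives $\xi_1=(z_1,w_1)$ with $z_1\le0$, $z_1w_1=0$ and $z_1=0$ outside $\alpha$. Step 2 with $i=1$ therefore applies to $-\xi_1$. It gives a pair $\xi_2=(0,w_2)$ of norm $1$, and so
$$1=\|R\xi_2\|\le e^\nu\big(e^\nu(\|L_\theta h\|+\eta)+\eta\big).$$
Let $\eta\downarrow0$. □

We next allow arbitrary changes on sets of small measure. With $\tau_\alpha:=2\chi_\alpha-1$, put
$$m_*(\alpha):=\lim_{\varepsilon\downarrow0}\ \inf_{\mu(E)\le\varepsilon}m(\alpha\cup E),\qquad \sigma_*(\alpha):=\lim_{\varepsilon\downarrow0}\ \inf_{\mu\{\tau\ne\tau_\alpha\}\le\varepsilon}\sigma(\tau).$$
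In $\ell^p$, $m_*(\emptyset)>0$ means that $m(\{n>N\})>0$ for some $N$.

**Lemma 2.7.** *The functions $m_*$ and $\sigma_*$ are continuous on $\Sigma$.*

**Proof.** If $\mu(\alpha\triangle\beta)<\varepsilon$, then $m_*(\beta)$ and $\sigma_*(\beta)$ are at least the corresponding infima for $\alpha$ at level $\varepsilon$. This gives lower semicontinuity.

Choose unit vectors $h_k$ and $\theta_k\le\chi_{\alpha\cup E_k}$ with $\mu(E_k)\to0$ and $\|L_{\theta_k}h_k\|\to m_*(\alpha)$. Apply Lemma 2.2 to $(h_k)$. Testing $m(\beta\cup F_k)$ with $\theta_k\chi_{\beta\cup F_k}$ and $h_k$ gives
$$m_*(\beta)\le m_*(\alpha)+\lambda\sup_k\|\chi_{(\alpha\triangle\beta)\setminus F_k}h_k\|.$$
The last term tends to $0$ as $\beta\to\alpha$.

Similarly, choose unit vectors $u_k$ and patterns $\tau_k$ equal to $\tau_\alpha$ outside sets $E_k$, with $\mu(E_k)\to0$ and $\|g_{\tau_k}(u_k)\|\to\sigma_*(\alpha)$. Apply Lemma 2.2 to $f_k:=|u_k|+|M^*u_k|$. The patterns equal to $\tau_k$ on $F_k$ and to $\tau_\beta$ elsewhere give
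$$\sigma_*(\beta)\le\sigma_*(\alpha)+\sup_k\|\chi_{(\alpha\triangle\beta)\setminus F_k}f_k\|.$$
Thus both functions are also upper semicontinuous. □

For the last lemma, let $M=I+K$ with $K$ compact, so that $L_\theta=I+K\theta$. Compactness of $K^*$ gives
$$\|K\chi_E\|\to0\quad\text{as }\mu(E)\to0.\tag{11}$$
Furthermore,
$$\theta_k\to\theta\text{ weak}^*\text{ in }L^\infty,\quad\|h_k\|=1,\quad L_{\theta_k}h_k\to0\quad\Longrightarrow\quad\ker L_\theta\ne\{0\}.\tag{12}$$
Indeed, $h_k=-K(\theta_kh_k)+o(1)$ has a subsequence converging in norm to a unit vector $h$, and along it $\theta_kh_k\to\theta h$ weakly.

**Lemma 2.8.** *Let $\mu$ have no atoms and let $M=I+K$ with $K$ compact. Suppose that $L_\gamma$ is invertible for every $\gamma\subset\alpha$ with $\mu(\alpha\setminus\gamma)>0$. Then $L_\theta$ is injective whenever $\theta\le\chi_\alpha$ and $\theta\ne\chi_\alpha$.*

**Proof.** We use the Leray–Schauder degree (cf. [4]). By (11), $L_\gamma$ depends continuously on $\gamma$ in the operator norm. Joining $\gamma$ to $\emptyset$ through its subsets shows that every invertible $L_\gamma$ with $\gamma\subset\alpha$ has index $+1$.

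Suppose that $L_\theta h_0=0$ with $h_0\ne0$. We may assume that $\theta=0$ where $h_0=0$. Put $\beta:=\{\theta=1\}$, $D:=\{0<\theta<1\}$ and $b:=\chi_D\theta|h_0|$. Define
$$\pi(h):=\chi_\beta h+\max\{-b,\min\{h,b\}\},\qquad\Psi(h):=h+K\pi(h).$$
Then $\Psi(h_0)=\Psi(-h_0)=0$. The operator $L_\beta$ is invertible and $\Psi-L_\beta$ has bounded range. Hence the preimages of all $y$ with $\|y\|\le1$ lie in one large ball, on which $\Psi$ has degree $1$ at each such $y$. In particular, there is a compact set $\mathcal K$ such that $\Psi^{-1}(y)\subset y+\mathcal K$ for these $y$.

Call $h$ *smooth* if $\rho(h):=\mu(D\cap\{|h|=b\})=0$. For smooth $h$ put $\gamma(h):=\beta\cup(D\cap\{|h|<b\})$. As $h',h''\to h$, the function
$$\pi(h')-\pi(h'')-\chi_{\gamma(h)}(h'-h'')$$
is dominated by $|h'-h''|$ and is supported on sets whose measures tend to $0$. By (11), $\Psi$ is strictly differentiable at $h$, with derivative $L_{\gamma(h)}$. The points $\pm h_0$ are smooth, with derivative $L_\beta$. By the inverse function theorem, every small $y$ has at least two preimages.

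We claim that for a comeager set of $y$, all points of $y+\mathcal K$ are smooth. Since $\rho$ is upper semicontinuous, the sets
$$U_n:=\{y:\ \rho(y+k)<1/n\ \ \forall k\in\mathcal K\}$$
are open. To prove that they are dense, fix $y_0$, $\varepsilon>0$ and an integer $N>4n$. The family $\{\pm b-y_0-k:k\in\mathcal K\}$ is compact. So there is a finite partition of $\Omega$ such that each member of the family differs by less than $\varepsilon/(2N)$, outside a set of measure at most $1/N$, from a function constant on the cells. Split each cell into $N$ parts of equal measure, and let $r=\varepsilon j/N$ on the $j$th part. Then $r$ agrees with any member of the family on a set of measure at most $2/N$. Hence $y_0+r\in U_n$ and $\|r\|\le\varepsilon$. This proves the claim.

Choose a small $y$ as in the claim. If $L_\alpha$ is not invertible, its range is a proper closed subspace, and we also require $y$ to lie outside it. Every preimage $h$ of $y$ is smooth. If $\gamma(h)=\alpha$, then $y=L_\alpha h$, so $L_\alpha$ is invertible. Thus every preimage has an invertible derivative of index $+1$. The degree is therefore at least $2$, a contradiction. □

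## 3. Main results

We first show that error bounds force a P-property on sets of small measure.

**Proposition 3.1.** *Each of the following assumptions implies $m_*(\emptyset)>0$.*

(a) *$\mu$ has no atoms, $G$ has the Robinson property, and $G(X)$ is nonmeager.*

(b) *$X=\ell^p$, $G$ is metrically subregular at every point, and $G(X)$ is nonmeager.*

(c) *$G$ has the Robinson property, and the solution sets are locally star-shaped.*

(d) *$X=\ell^p$, there is a gauge $\varphi$ such that $G$ is $\varphi$-subregular at every point, and the solution sets are locally star-shaped.*

**Proof.** (a) Let $\kappa$ be the Robinson constant. Suppose that $U$ is open and $G(U)$ is nonmeager. Take $W$ from Lemma 2.5(b), choose $x\in W$ that is nonzero almost everywhere, and put $\beta:=\{x>0\}$. If $\mu\{\tau\ne\tau_\beta\}$ is small, then $\tau|x|\in W$. Hence
$$\sigma_*(\{x>0\})\ge1/\kappa\quad\text{for some }x\in U.\tag{13}$$
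Taking $U=X$ shows that $\sigma_*$ is not identically zero.

Now let $\sigma_*(\alpha)>0$. Since $\mu\{\operatorname{sgn}x\ne\tau_\alpha\}\le\|x-\tau_\alpha\|^p$, Lemma 2.5(a) shows that every small ball $U$ about $\tau_\alpha$ has open image. By (13), there are sets $\beta$ arbitrarily close to $\alpha$ with $\sigma_*(\beta)\ge1/\kappa$. Lemma 2.7 gives $\sigma_*(\alpha)\ge1/\kappa$.

The continuous function $\sigma_*$ thus omits the interval $(0,1/\kappa)$. Since $\Sigma$ is connected, $\sigma_*(\emptyset)\ge1/\kappa$. Lemma 2.6 now applies with $c=1/(2\kappa)$ to every set of sufficiently small measure.

(b) Lemma 2.5(b) gives a nonempty open set $W$ on which $\sigma(\operatorname{sgn}x)\ge c_0>0$. Choose $x_0\in W$ supported in some $\{1,\dots,n\}$. Every pattern that agrees with $\operatorname{sgn}x_0$ on these coordinates is the sign of a point of $W$.

By Lemma 2.6, it suffices to find $N$ such that $\sigma$ has a positive lower bound on the patterns equal to $-1$ on $\{1,\dots,N\}$. If no such $N$ exists, there are unit vectors $u_k$ and patterns $\tau_k$ equal to $-1$ on $\{1,\dots,k\}$ with $g_{\tau_k}(u_k)\to0$. Then $u_k\to0$ coordinatewise, hence weakly, and so $M^*u_k\to0$ weakly. Replacing $\tau_k$ by $\operatorname{sgn}x_0$ on $\{1,\dots,n\}$ therefore changes $g_{\tau_k}(u_k)$ by $o(1)$. This contradicts the bound $c_0$.

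(c) and (d). In case (c) put $\varphi(t):=t$. Suppose that $m_*(\emptyset)=0$. Then there are unit vectors $h_k$ and $\theta_k\le\chi_{E_k}$ with $\mu(E_k)\to0$ and $L_{\theta_k}h_k\to0$. Put $z_k:=\theta_kh_k$, so that
$$h_k=(I-M)z_k+o(1).\tag{14}$$
After changing signs and passing to a subsequence, $\|z_k^+\|\ge a$ for some $a\in(0,1]$. By Lemma 2.2, we may enlarge the sets $E_k$ so that $\sup_k\|\chi_{E\setminus E_k}h_k\|\to0$ as $\mu(E)\to0$.

Use a countable covering as in Lemma 2.5(b), now recording (4) as well as the error bound. By Baire's theorem, every nonempty open set contains a ball $B=B(x_0,4r)$ with a dense subset $A$ such that, for some $\kappa$ and all $\bar x\in A$ and $x\in B$,
$$d\big(x,G^{-1}(G(\bar x))\big)\le\kappa\varphi(\|G(x)-G(\bar x)\|),\qquad G(x)=G(\bar x)\Rightarrow x\bar x\ge0.\tag{15}$$
Put $b:=\limsup_k\|\chi_{\{x_0>0\}\setminus E_k}h_k\|$.

In case (c), $\kappa$ is the Robinson constant, and we choose $B$ so close to the constant function $-1$ that $\kappa\lambda b<a$. In case (d), we shrink $B$ so that $x_0$ is finitely supported. Since $z_k\to0$ weakly, (14) then gives $b=0$. In both cases,
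$$\kappa\varphi(r\lambda b)<ra.\tag{16}$$

Let $x_k,x_k'$ be associated with $\theta_k,h_k$ by (6), and put
$$y_k:=\chi_{\Omega\setminus E_k}x_0+rx_k,\qquad y_k':=\chi_{\Omega\setminus E_k}x_0+rx_k'.$$
For large $k$ both points lie in $B(x_0,2r)$. The function $y_k^+-y_k'^+-rz_k$ vanishes outside $\{x_0>0\}\setminus E_k$ and is dominated by $r|h_k|$. Hence
$$\limsup_k\|G(y_k)-G(y_k')\|\le r\lambda b.\tag{17}$$

Fix a large $k$. On $D:=\{z_k>0\}$ we have $y_k=rz_k^+$ and $y_k'\le0$. Approximating $y_k'-1/j$ closely enough, choose $\bar x_j\in A$ with $\bar x_j\to y_k'$ and $\mu(D\cap\{\bar x_j\ge0\})\to0$. By (15), a point of $G^{-1}(G(\bar x_j))$ either lies outside $B$ or is nonpositive on $\{\bar x_j<0\}$. Therefore
$$ra\le\liminf_j d\big(y_k,G^{-1}(G(\bar x_j))\big)\le\kappa\varphi(\|G(y_k)-G(y_k')\|).$$
As $k\to\infty$, this contradicts (16) and (17). □

**Theorem 3.2.** *Let $\mu$ have no atoms, let $M\in\mathcal L(X)$, and let $\kappa>0$. The following statements are equivalent.*

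(i) *$G$ has the Robinson property with constant $\kappa$, and $G(X)$ is nonmeager.*

(ii) *$G$ has the Robinson property with constant $\kappa$, and the solution sets are locally star-shaped.*

(iii) *$G$ is bijective and $\|x-x'\|\le\kappa\|G(x)-G(x')\|$ for all $x,x'\in X$.*

*In this case (2) has exactly one solution for each $q\in X$, and this solution is a $\kappa$-Lipschitz function of $q$.*

**Proof.** Clearly (iii) implies (i), (ii) and the last assertion. Assume (i) or (ii). If $m(\alpha)>0$, then each $L_\gamma$ with $\gamma\subset\alpha$ is invertible, and $\|L_\gamma^{-1}\|\le\kappa$ by Lemma 2.4. Lemma 2.3 then gives $m(\alpha)\ge1/\kappa$.

Thus $m$, and hence $m_*$, takes values in $\{0\}\cup[1/\kappa,\infty)$. By Proposition 3.1, $m_*(\emptyset)>0$. Lemma 2.7 and the connectedness of $\Sigma$ imply $m(\Omega)=m_*(\Omega)\ge1/\kappa$. Now (iii) follows from Lemma 2.3. □

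**Remark 3.3.** The side conditions cannot simply be omitted. If $M=-I$, then $G(x)=-|x|$ has the Robinson property with constant $1$.

The common constant cannot be omitted either, even for monotone $M$. Let $p=2$ and $\Omega=[0,1]\times\{1,2\}$ with the uniform measure, and let $P$ average over the second variable. Let $\mathcal G\subset PX$ be the closed span of a sequence of independent standard Gaussian variables. Let $V$ vanish on $PX$ and map $\ker P$ isometrically onto $\mathcal G$. Put $M:=P+V-V^*$. Then $\langle Mz,z\rangle=\|Pz\|^2$, and this is at least $\frac12\|z\|^2$ when $z\ge0$.

Suppose that $x_k\to\bar x$, that $t_k:=\|x_k-\bar x\|>0$, and that $G(x_k)-G(\bar x)=o(t_k)$. Put
$$z_k:=(x_k^+-\bar x^+)/t_k,\qquad w_k:=(x_k^--\bar x^-)/t_k.$$
Then $z_kw_k\le0$ and $Mz_k-w_k\to0$. Hence $Pz_k\to0$, and $w_k-Vz_k\to0$ because $V^*=V^*P$.

If $\bar x\le0$, then $z_k\ge0$, so $z_k\to0$. Otherwise the functions $w_k$ vanish on sets whose measures are bounded below. All unit vectors of $\mathcal G$ have the standard normal distribution, so $Vz_k\to0$, and again $z_k\to0$. In both cases $w_k\to0$ as well, contrary to $\|z_k-w_k\|=1$. Thus $G$ is metrically subregular everywhere.

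On the other hand, let $z\in\ker P$ be a unit vector supported in $\alpha=E\times\{1,2\}$, and put $h:=z-\chi_{\Omega\setminus\alpha}Vz$. Then $\|h\|\ge1$, while $L_\alpha h=\chi_\alpha Vz\to0$ as $\mu(\alpha)\to0$. So $G$ is not bi-Lipschitz. □

For compact perturbations of multiplication operators with a positive lower bound, both restrictions can be removed.

**Theorem 3.4.** *Let $\mu$ have no atoms and let $Mz=\omega z+Kz$, where $\omega\in L^\infty$, $\operatorname{ess\,inf}\omega>0$, and $K$ is compact. The following statements are equivalent.*

(i) *$G$ is metrically subregular at every point.*

(ii) *$L_\alpha$ is injective for every $\alpha\in\Sigma$.*

(iii) *$G$ is a bi-Lipschitz homeomorphism of $X$.*

**Proof.** The bi-Lipschitz substitution $x\mapsto\omega x^+-x^-$ reduces the theorem to the case $\omega=1$. Then each injective $L_\theta$ is invertible.

Clearly (iii) implies (i). If (ii) holds, Lemma 2.8 with $\alpha=\Omega$ shows that every $L_\theta$ is injective. By (12) and weak$^*$ sequential compactness, $m(\Omega)>0$. This gives (iii).

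Suppose that (i) holds and (ii) fails. By (11), the sets $\alpha$ for which $L_\alpha$ is singular form a closed family. Choose a decreasing sequence $(\alpha_j)$ in this family such that $\mu(\alpha_{j+1})$ is within $1/j$ of the infimum of the measures of its members contained in $\alpha_j$. Then $\alpha:=\bigcap_j\alpha_j$ is a minimal member, so Lemma 2.8 applies to it.

Together with (12) and weak$^*$ compactness, that lemma shows that for each $\eta>0$ there is $\varepsilon(\eta)>0$ with
$$\int_\alpha(1-\theta)\,d\mu\ge\eta,\quad\int_{\Omega\setminus\alpha}\theta\,d\mu\le\varepsilon(\eta)\quad\Longrightarrow\quad\ker L_\theta=\{0\}.\tag{18}$$

Take a unit vector $v\in\ker L_\alpha$. Then $\chi_\alpha v\ne0$. After a change of sign, there is $a>0$ such that $\alpha\cap\{-2a\le v\le-a\}$ has positive measure. Choose disjoint subsets $E_k$ of this set with $\mu(E_{k+1})=\mu(E_k)/2>0$, and put $F_k:=\bigcup_{j\ge k}E_j$. Choose $t_k\in(0,1]$ with
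$$t_{k+1}\le t_k/8,\qquad(2t_k)^p\le\varepsilon(\mu(E_k)/4).$$
Define $\bar x:=at_k/4$ on $E_k$, and $\bar x:=\tau_\alpha(1+|v|)$ outside $F_1$.

The functions $\bar x$ and $\bar x+t_kv$ can have opposite signs only on $F_k$. By (11),
$$\|G(\bar x+t_kv)-G(\bar x)\|=\|K(\chi_{F_k}(\bar x+t_kv)^-)\|=o\big(t_k\mu(E_k)^{1/p}\big).$$
Subregularity at $\bar x$ gives $x_k$ with
$$G(x_k)=G(\bar x),\qquad\|x_k-\bar x-t_kv\|=o\big(t_k\mu(E_k)^{1/p}\big).\tag{19}$$
For large $k$, therefore, $0<\|x_k-\bar x\|\le2t_k$. Let $\theta_k$ be associated with $x_k,\bar x$ by (5).

On $E_k$ we have $\bar x+t_kv\le-3at_k/4$. By (19) and Chebyshev's inequality, for large $k$ we have $x_k\le-at_k/4$ on at least half of $E_k$. There $\theta_k\le1/2$. Outside $\alpha$, $\theta_k$ is nonzero only where $|x_k-\bar x|\ge1$, which is a set of measure at most $(2t_k)^p$.

Thus (18) applies with $\eta=\mu(E_k)/4$. This contradicts $L_{\theta_k}(x_k-\bar x)=0$. □

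In sequence spaces the Robinson property is compatible with nonuniqueness. For locally star-shaped solution sets, the next theorem says exactly when it holds.

**Theorem 3.5.** *Let $X=\ell^p$ and $M\in\mathcal L(X)$. The following statements are equivalent.*

(i) *The solution sets are locally star-shaped, and there is a gauge $\varphi$ such that $G$ is $\varphi$-subregular at every point.*

(ii) *The solution sets are locally star-shaped, and $G$ has the Robinson property.*

(iii) *$m(\{n>N\})>0$ for some $N$, and for every $\alpha\subset\mathbb N$ all elements of $\ker L_\alpha$ are finitely supported.*

*If all solution sets are convex, these statements are also equivalent to the following one.*

(iv) *$G=\Phi\circ G_0$, where $G_0$ is a piecewise linear mapping from $X$ to a Banach space with finitely many pieces and the L-closed range property, and $\Phi:G_0(X)\to G(X)$ is a bi-Lipschitz bijection.*

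**Proof.** We begin with a consequence of $c:=m(\{n>N\})>0$. Let $P_n$ be the projection onto the first $n$ coordinates, and let $Q_n:=I-P_n$. Comparing $\theta$ with $\theta\chi_{\{n>N\}}$ gives
$$c\|h\|\le\|L_\theta h\|+\lambda\|P_Nh\|\quad\forall\theta,\ \forall h.\tag{20}$$
Thus every $\ker L_\theta$ is finite dimensional. Moreover, the following compactness property holds.

(C) If $(h_k)$ is bounded, $\theta_k\to\theta$ coordinatewise and $L_{\theta_k}h_k\to0$, then a subsequence of $(h_k)$ converges in norm to an element of $\ker L_\theta$.

Indeed, let $h_k\to h$ weakly along a subsequence. Then $\theta_kh_k\to\theta h$ weakly, so $L_\theta h=0$ and $L_{\theta_k}h\to0$. Now apply (20) to $h_k-h$.

(ii)⇒(i) is immediate.

(i)⇒(iii). The first assertion of (iii) follows from Proposition 3.1(d). Suppose that $Y:=\ker L_\alpha$ contains a sequence with infinite support. Then infinitely many of the functionals $l_n(h):=\tau_\alpha(n)h(n)$ on the finite dimensional space $Y$ are nonzero. Choose $n_1<n_2<\cdots$ such that $l_{n_j}/\|l_{n_j}\|$ converges to a functional $l$ of norm $1$. Choose a unit vector $v\in Y$ with $l(v)=-1$. Passing to a subsequence, we may assume that
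$$\varphi\big(\lambda\|\chi_{\{n_j:\,j>k\}}v\|\big)\le k^{-2}\quad\forall k.$$

Let $\bar x$ have sign $\tau_\alpha$, with $|\bar x(n_j)|=\|l_{n_j}\|/j$, and with $|\bar x(n)|=1+|v(n)|$ at the other coordinates. Then $\bar x\in X$, since the sequence $(\|l_n\|)$ is dominated by a multiple of the sum of the absolute values of a basis of $Y$.

By (4), each point $\bar x+h$ of $G^{-1}(G(\bar x))$ near $\bar x$ lies in the closed orthant of $\bar x$, on which $G=L_\alpha$. Hence $h\in Y$ and $l_{n_j}(h)/\|l_{n_j}\|\ge-1/j$ for all $j$. It follows that $l(h)\ge0$, and so
$$d\big(\bar x+v/k,\ G^{-1}(G(\bar x))\big)\ge1/k$$
for large $k$. But $\bar x+v/k$ leaves that orthant only at coordinates $n_j$ with $j>k$. Consequently $\varphi(\|G(\bar x+v/k)-G(\bar x)\|)\le k^{-2}$. This contradicts $\varphi$-subregularity at $\bar x$.

(iii)⇒(ii). We claim that for some $n$,
$$\|Q_nh\|\le n\|L_\theta h\|\quad\text{for all }h\text{, whenever }\theta(1),\dots,\theta(n)\in\{0,1\}.\tag{21}$$
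Otherwise take a counterexample $(\theta_n,h_n)$ for each $n$. Along a subsequence, $\theta_n\to\chi_\alpha$ coordinatewise for some $\alpha$. The finite dimensional space $Y:=\ker L_\alpha$ is supported in one finite set, on which eventually $\theta_n=\chi_\alpha$. Thus $Y\subset\ker L_{\theta_n}\cap\ker Q_n$ for large $n$.

Subtracting a nearest point of $Y$ and rescaling, we may assume that $\|h_n\|=d(h_n,Y)=1$. Then $L_{\theta_n}h_n\to0$, contrary to (C). This proves (21).

Fix such an $n$, and write $P=P_n$ and $Q=Q_n$. If $x$ is close to $\bar x$, then $x\bar x\ge0$ on the first $n$ coordinates. By (5) and (21),
$$\|Q(x-\bar x)\|\le n\|G(x)-G(\bar x)\|.\tag{22}$$
In particular, (4) holds. Since $G(x)=G(Px)+G(Qx)$, we also obtain
$$\|G(Px)-G(P\bar x)\|\le\big(1+n(1+\lambda)\big)\|G(x)-G(\bar x)\|.\tag{23}$$

The restriction of $G$ to $PX$ is piecewise linear and takes values in a finite dimensional space. By Lemma 2.1 it has the Robinson property, say with constant $\kappa_0$. So for $x$ near $\bar x$ there is $y\in PX$ with
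$$G(y)=G(P\bar x),\qquad\|Px-y\|\le\kappa_0\|G(Px)-G(P\bar x)\|.$$
Then $G(y+Q\bar x)=G(\bar x)$. Now (22) and (23) give (1) with a constant independent of $\bar x$.

For the rest of the proof, assume that the solution sets are convex.

(iv)⇒(i). By [14, Theorem 3.3], $G_0$ is metrically subregular at every point. Composition with $\Phi$ preserves this property.

(iii)⇒(iv). Keep $P$ and $Q$ as above. If $L_\theta h=0$, then (6) and convexity give $\theta(1-\theta)h^2=0$. Hence $h\in\ker L_{\{\theta=1\}}$, and $Qh=0$ by (21). We claim that for some $C$,
$$\|Qh\|\le C\|L_\theta h\|\quad\forall\theta,\ \forall h.\tag{24}$$

Otherwise there are $\theta_k,h_k$ with $\|Qh_k\|=1$ and $L_{\theta_k}h_k\to0$. The vectors $L_{\theta_k}Ph_k$ are then bounded. By (6), they are values of the mapping $(y,y')\mapsto G(y)-G(y')$ on $PX\times PX$. By Lemma 2.1 they have bounded preimages under this mapping.

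Using (5), we can therefore change the first $n$ coordinates of $\theta_k$ and $h_k$ so that $(h_k)$ becomes bounded, while $Qh_k$ and $L_{\theta_k}h_k$ are unchanged. Along a subsequence $\theta_k\to\theta$ coordinatewise, and (C) gives $h\in\ker L_\theta$ with $\|Qh\|=1$. This contradiction proves (24).

Define $G_0:X\to X\times X$ by $G_0(x):=(G(Px),Qx)$. It is linear on each of the $2^n$ polyhedra determined by the signs of the first $n$ coordinates. Its linear part on $QX$ has closed range $\{0\}\times QX$. The mapping $\Phi(y,y'):=y+G(y')$ is Lipschitz, and $G=\Phi\circ G_0$. Finally, (24) and the argument for (23) show that
$$\|G_0(x)-G_0(x')\|\le C'\|G(x)-G(x')\|\quad\forall x,x'\in X$$
for some $C'$. Hence $\Phi$ is bi-Lipschitz on $G_0(X)$. □

A gauge equal to $1/\log(1/t)$ near $0$ dominates every positive power of $t$ near $0$. So (i) covers Hölder error bounds whose exponents vary from point to point.

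For convex quadratic programs the criteria take a simple form.

**Corollary 3.6.** *Let $p=2$ and let $M$ be self-adjoint and positive semidefinite, so that (2) describes the minimizers of $\frac12\langle Mz,z\rangle+\langle q,z\rangle$ over $z\ge0$.*

(a) *If $\mu$ has no atoms, then $G$ has the Robinson property if and only if $M$ is coercive.*

(b) *If $X=\ell^2$, then $G$ is metrically subregular everywhere if and only if $M$ has closed range and $\ker M$ is spanned by finitely many finitely supported sequences. If this condition fails, then for every gauge $\varphi$ there is a point at which $G$ is not $\varphi$-subregular.*

**Proof.** The solution sets are convex. For $z=\theta h$ we have
$$\langle L_\theta h,z\rangle\ge\langle Mz,z\rangle,\qquad h=L_\theta h+(I-M)z.$$
Hence coercivity of $M$ on the functions supported in $\alpha$ implies $m(\alpha)>0$. Conversely, $m(\Omega)>0$ implies that $M=L_\Omega$ is bounded below, and hence coercive. Thus (a) follows from Theorem 3.2 and Lemma 2.3.

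The same relations show that $\ker L_\alpha\subset\ker M$ for every $\alpha$. If the condition in (b) holds, then some tail space is orthogonal to $\ker M$, and $M$ is coercive on it. So Theorem 3.5(iii) holds. Conversely, Theorem 3.5(iii) and (20) with $\theta=1$ imply that $M$ has closed range and a finite dimensional kernel of finitely supported sequences. Now (b) follows from Theorem 3.5. □

For example, let $M=I-\langle\cdot,v\rangle v$ for a unit vector $v\in\ell^2$. Every linear piece of $G$ has closed range. Nevertheless, $G$ is metrically subregular at every point if and only if $v$ is finitely supported.
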